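# HOW OFTEN MUST DECISION MAKERS COMMUNICATE? A ROOT-SUM-SQUARE LAW FOR STRONGLY CONVEX COSTS WITH PAIRWISE COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several decision makers minimize a $\mu$-strongly convex sum of pairwise terms, none of which need be convex. The coupling between $i$ and $j$ is at most $K_{ij}$, messages are instantaneous, and local computation is unlimited. We give a randomized asynchronous algorithm that reaches expected relative error $\varepsilon$ while decision maker $j$ broadcasts $O((1+\sqrt{\kappa_j/\mu})\log(1/\varepsilon))$ times on average, where $\kappa_j^2=\sum_iK_{ij}^2$. Among zero-respecting protocols, this order is optimal simultaneously for all $j$ with $\kappa_j\ge\mu$. It cannot be attained in general by synchronous protocols, or for costs that are not pairwise. For point-to-point messages without relaying, we give a sufficient condition and a necessary condition on the link frequencies. In a balanced organization whose links have coupling at least $\mu$, frequencies proportional to $K_{ij}^{2/5}$ minimize the total message budget up to logarithmic factors.

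## 1. Introduction

The subject of this paper is the number of messages that an organization needs in order to solve an optimization problem whose variables are divided among its members. Decision maker $i\in\{1,\dots,M\}$ controls a vector $x_i$, and all share a cost $J(x_1,\dots,x_M)$. A simple model of their behavior is

$$x_i(n+1)=x_i(n)-\gamma_i\nabla_iJ(x^i(n)),\tag{1.1}$$

where $x^i(n)$ contains the decisions most recently reported to $i$.

Tsitsiklis and Athans [1983] proposed that the rate at which two decision makers talk should be set by the strength of their interaction. They supported this with a convergence condition for an iteration of type (1.1), in which each coupling bound is multiplied by the age of the relevant information and the products are added. They left three matters open:

(1) The condition is only sufficient.

(2) It does not give the speed of convergence.

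(3) It does not identify the best of the admissible patterns of communication.

We take up these questions for strongly convex costs and instantaneous messages, and we allow the algorithm itself to be designed. Our main finding is that, for costs made of pairwise terms, couplings combine through the sum of their *squares*. Suppose that $j$ reports to $i$ at rate $\nu_{ij}\ge1$. Then the error can be made to decay like $e^{-t/4}$ provided that

$$\sum_i\left(\frac{K_{ij}}{\nu_{ij}^2}\right)^2\le\mu^2\qquad\text{for every }j.\tag{1.2}$$

For zero-respecting protocols, defined in Section 2, we prove two converses. With broadcasts, (1.2) is necessary up to a universal constant, for every coupling matrix. With point-to-point messages and no relaying, it must hold on average within every group of decision makers, up to logarithmic factors.

As an illustration, let all pairs have the same coupling $K\ge\mu$. The optimal number of broadcasts per decision maker is then of order $\sqrt{K/\mu}\,\log(1/\varepsilon)$ times the following factor.

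| | pairwise costs | general costs |
|---|---|---|
| synchronous protocols | $M^{1/2}$ | $M^{1/2}$ |
| asynchronous protocols | $M^{1/4}$ | $M^{1/2}$ |

Asynchronism therefore gives a polynomial saving over every synchronous protocol in this class, and the saving depends on the additive structure of the cost.

## 2. The Model and Earlier Results

### A. Costs

Each $x_i$ lies in a Euclidean space of arbitrary finite dimension. The cost $J$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $J^*$. We are given a symmetric nonnegative matrix $(K_{ij})$ with zero diagonal such that

$$|\nabla_iJ(x)-\nabla_iJ(x')|\le K_{ij}|x_j-x_j'|\tag{2.1}$$

whenever $i\ne j$ and $x,x'$ differ only in block $j$. A *link* is a pair with $K_{ij}>0$. We write $\rho$ for the spectral radius of $(K_{ij})$ and put $\kappa_j=(\sum_iK_{ij}^2)^{1/2}$.

The cost is *pairwise* if

$$J(x)=\sum_iJ^i(x_i)+\sum_{\{i,j\}}J^{ij}(x_i,x_j).\tag{2.2}$$

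Every quadratic cost is pairwise. The individual terms need not be convex. We assume that $J$ and its terms have Lipschitz gradients, but these Lipschitz constants enter neither the algorithm nor the bounds. In particular, the curvature of $J$ in a decision maker's own variable may be arbitrarily large.

### B. Protocols

Everyone starts at $0$, and decision maker $i$ may evaluate $\nabla_iJ$ as often as it likes. A protocol is *$\varepsilon$-accurate* on a class of costs if its output $x$ satisfies

$$E[J(x)-J^*]\le\varepsilon\,(J(0)-J^*)$$

for every cost in the class, in every dimension.

Our lower bounds concern *zero-respecting* protocols, a distributed version of the notion of Carmon et al. [2020]. Each $j$ has a set $D_j$ of discovered coordinates of $x_j$, and a subset $D_{ji}$ of coordinates reported to $i$. These sets are initially empty and obey three rules:

(i) A coordinate of $x_i$ may enter $D_i$ if the corresponding entry of $\nabla_iJ$ is nonzero at some point supported on $D_i\cup\bigcup_jD_{ji}$.

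(ii) A message from $j$ to $i$ replaces $D_{ji}$ by $D_j$. A broadcast by $j$ does so for all $i$.

(iii) The output $x_i$ is supported on $D_i$.

Messages may be arbitrarily long, and their times may be random or event-driven. Rule (ii) excludes relaying, which is no restriction for broadcasts. A protocol is *synchronous* if communication takes place only in rounds in which everyone broadcasts at once.

### C. Earlier Work

Accelerated randomized coordinate descent [Allen-Zhu et al., 2016; Qu and Richtárik, 2016] lets $j$ broadcast about $\sqrt{L_j/\mu}\log(1/\varepsilon)$ times, where $L_j$ bounds the curvature in $x_j$. This bound is not controlled by the coupling. Even for the Laplacian of the complete graph, it carries the factor $M^{1/2}$.

Luo, Rodomanov and Stich [2026] bound the number of synchronous rounds for saddle problems and variational inequalities in terms of cross-block constants. Ding, Maros and Scutari [2026] prove linear rates for message passing on graph-structured costs. For consensus problems with convex local costs, Scaman et al. [2017] find optimal synchronous rates, and Even, Hendrikx and Massoulié [2021] treat link-dependent clocks and delays.

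The closest relative of our factor $M^{1/4}$ is the $n^{3/4}$ complexity of convex sums of $n$ nonconvex terms [Allen-Zhu, 2018], and of server-based optimization with similar clients [Lin et al., 2023]. In those settings one processor holds the entire decision vector. Here no one does, and each channel has its own budget.

Our algorithm borrows the unbiased correction of stale gradients from SAGA [Defazio, Bach and Lacoste-Julien, 2014], the combination of a flow with Poisson jumps from Even et al. [2021], and the basic form of its energy from Wilson, Recht and Jordan [2021]. Its additional ingredient is a spring that ties each sender to the trajectory that its listeners expect.

## 3. A Distributed Algorithm with Announced Plans

Communication takes place over finitely many *channels*. Channel $c$ has a set $T_c$ of senders and an independent Poisson clock of rate $\nu_c$. When the clock rings, each $j\in T_c$ announces its current decision $x_j$. Between rings, the listeners replace $x_j$ by a *plan* $y_{cj}$, which both they and $j$ can compute.

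The use of plans causes an error $\Delta_c(x,y)$ in the gradient. We require constants $K_{cj}$ such that

$$|\Delta_c(x,y)|^2\le\sum_{j\in T_c}K_{cj}^2\,|x_j-y_{cj}|^2.\tag{3.1}$$

There are three cases of interest.

(a) *Links.* For a pairwise cost, take one channel for each direction $j\to i$ of each link. Block $i$ of $\Delta_c$ is
$$\nabla_iJ^{ij}(x_i,x_j)-\nabla_iJ^{ij}(x_i,y_{cj}),$$
and the other blocks vanish. Here $K_{cj}=K_{ij}$.

(b) *Broadcasts.* For a pairwise cost, take one channel for each sender $j$. Every block $i\ne j$ of $\Delta_c$ is given by the same formula. Here $K_{cj}=\kappa_j$.

(c) *Meetings.* For any additive cost $J=\sum_cJ^c$, let $T_c$ consist of those whose variables appear in $J^c$. Suppose that each $i\in T_c$ listens to $c$ and can evaluate $\nabla_iJ^c$. Block $i\in T_c$ of $\Delta_c$ is $\nabla_iJ^c(x)$ minus the same derivative with every $x_j$, $j\neq i$, replaced by $y_{cj}$. We may take $K_{cj}$ to be the spectral radius of the matrix of bounds (2.1) for $J^c$. The single term $J^c=J$ gives a synchronous protocol with $K_{cj}=\rho$.

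In each case put

$$G(x,y)=\nabla J(x)-\sum_c\Delta_c(x,y).\tag{3.2}$$

Block $G_i$ depends only on $x_i$ and on plans known to $i$. When $c$ rings, decision maker $i$ can also evaluate block $i$ of $\Delta_c$.

Each decision has a velocity $v_j$, and each plan has a velocity $w_{cj}$. All variables start at zero. Let $a_{cj}=K_{cj}^2/(\mu\nu_c^2)$. The algorithm is as follows.

1. Between rings,
$$\dot x_j=v_j,\qquad 4\mu\,\dot v_j=-G_j-2\mu v_j-\sum_{c:\,j\in T_c}a_{cj}(x_j-y_{cj}),\tag{3.3}$$
$$\dot y_{cj}=w_{cj},\qquad \dot w_{cj}=-\tfrac12w_{cj}.\tag{3.4}$$

2. When $c$ rings, the following updates are made, with all right-hand sides evaluated just before the ring:
$$v\leftarrow v-\frac{\Delta_c}{4\mu\nu_c},\qquad w_{cj}\leftarrow w_{cj}+\frac{\nu_c}{2}(x_j-y_{cj}),\qquad y_{cj}\leftarrow x_j\quad(j\in T_c).\tag{3.5}$$

In cases (a) and (b), and in the synchronous case, the algorithm is zero-respecting. Indeed, $G_i$ is then a value of $\nabla_iJ$, and block $i$ of $\Delta_c$ is a difference of two such values.

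**Assumption:** The rates satisfy $\nu_c\ge1$ for every channel, and

$$\sum_{c:\,j\in T_c}\frac{K_{cj}^2}{\nu_c^4}\le\mu^2\qquad\text{for every }j.\tag{3.6}$$

**Theorem 3.1:** Under this assumption, for all $t\ge0$,

$$E[J(x(t))-J^*]\le2e^{-t/4}\,(J(0)-J^*).\tag{3.7}$$

Thus the algorithm is $\varepsilon$-accurate after an expected $4\nu_c\log(2/\varepsilon)$ uses of each channel $c$.

**Proof:** Dividing $J$ and all coupling bounds by $\mu$ leaves the algorithm unchanged, so assume $\mu=1$. Put

$$z=\tfrac14(x-x^*),\qquad p=v+z,\qquad u_{cj}=w_{cj}+z_j,\qquad r_{cj}=x_j-y_{cj},$$

and $m_{cj}=2a_{cj}/\nu_c^2$. By (3.6),

$$\sum_{c:\,j\in T_c}m_{cj}\le2\qquad\text{for every }j.\tag{3.8}$$

In what follows, an unmarked sum runs over the pairs $(c,j)$ with $j\in T_c$, and we omit the subscripts of $a,m,u,w,r,\nu$. Define

$$V=J(x)-J^*+2|p|^2+\tfrac12\sum m|u|^2+\tfrac12\sum a|r|^2.$$

Along the flow,

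$$4\dot p_j=-G_j-v_j-\sum_{c:\,j\in T_c}a_{cj}r_{cj},\qquad \dot u=-\tfrac12u+\tfrac14(p_j+z_j),\qquad \dot r=p_j-u.$$

The terms $a\langle p_j,r\rangle$ cancel in $\dot V$, leaving

$$\dot V=\langle\nabla J,v\rangle-\langle p,G+v\rangle+\sum m\langle u,\dot u\rangle-\sum a\langle r,u\rangle.\tag{3.9}$$

The change of $V$ at a ring of $c$, multiplied by $\nu_c$, equals

$$-\langle p,\Delta_c\rangle+\frac{|\Delta_c|^2}{8\nu_c}+\sum_{j\in T_c}\left(a\langle u,r\rangle+\frac{a\nu}4|r|^2-\frac{a\nu}2|r|^2\right).\tag{3.10}$$

By (3.1), $|\Delta_c|^2/(8\nu_c)\le\sum_{j\in T_c}a\nu|r|^2/8$. Add (3.9) and all the expressions (3.10). Using (3.2) and $\nu\ge1$, we find that the generator $\mathcal L$ of the process satisfies

$$\mathcal LV\le-\langle\nabla J,z\rangle-\langle p,v\rangle+\sum m\langle u,\dot u\rangle-\tfrac18\sum a|r|^2.$$

We bound the first three terms by strong convexity, Young's inequality and (3.8):

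$$-\langle\nabla J,z\rangle\le-\tfrac14(J-J^*)-2|z|^2,$$

$$-\langle p,v\rangle=-|p|^2+\langle p,z\rangle\le-\tfrac34|p|^2+|z|^2,$$

$$\sum m\langle u,\dot u\rangle\le\sum m\left(-\tfrac14|u|^2+\tfrac18|p_j|^2+\tfrac18|z_j|^2\right)\le-\tfrac14\sum m|u|^2+\tfrac14|p|^2+\tfrac14|z|^2.$$

Therefore

$$\mathcal LV\le-\tfrac14(J-J^*)-\tfrac12|p|^2-\tfrac14\sum m|u|^2-\tfrac18\sum a|r|^2\le-\tfrac14V.$$

Let $\tau_n$ be the smaller of $t$ and the time of the $n$-th ring. The vector field and the jump maps are Lipschitz, so the state is bounded up to time $\tau_n$ by a deterministic constant. Dynkin's formula gives $E[e^{\tau_n/4}V(\tau_n)]\le V(0)$. Since $V\ge0$, Fatou's lemma gives $EV(t)\le e^{-t/4}V(0)$.

Finally, $V\ge J-J^*$, and

$$V(0)\le J(0)-J^*+\tfrac3{16}|x^*|^2\le2(J(0)-J^*).\qquad\blacksquare$$

**Corollary 3.2:** Each of the following expected numbers of messages suffices for $\varepsilon$-accuracy.

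(a) For pairwise costs: $4\nu_{ij}\log(2/\varepsilon)$ messages from $j$ to $i$ on each link, for any rates $\nu_{ij}\ge1$ satisfying (1.2).

(b) For pairwise costs: $4\max\{1,\sqrt{\kappa_j/\mu}\}\log(2/\varepsilon)$ broadcasts by each $j$.

(c) For all costs satisfying (2.1): $4\max\{1,\sqrt{\rho/\mu}\}\log(2/\varepsilon)$ synchronous rounds.

Two remarks are in order.

1. A message contains only the sender's current decision. In cases (a) and (b), a decision maker can choose its outgoing rates from $\mu$ and its own row of $(K_{ij})$.

2. The squares in (3.6) have a mechanical explanation. Corrections from different channels are independent impulses acting on the same mass, so their variances add. The energy that they inject is removed when the springs are reset.

## 4. Necessary Conditions

Throughout this section, protocols are zero-respecting, $M\ge2$, and $\varepsilon\le1/256$.

The hard costs are variants of the chain of Nesterov [2004], which Arjevani and Shamir [2015] used for communication bounds. Their coordinates are arranged in levels $x^0,\dots,x^T$, and each coordinate has an owner. A decision maker who would own nothing is given one variable with cost $\mu x_i^2/2$.

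Given $k>0$, define $q\in(0,1)$ by

$$k(1-q)^2=\mu q.\tag{4.1}$$

**Lemma 4.1:** Suppose that level $l$ of $x^*$ is $\alpha q^le^l$, where $\alpha>0$ and $|e^l|=1$, and that $J(0)-J^*\le\alpha^2\mu/(1-q)$. Let $U_l$ be the sum of the squared entries of $e^l$ over the coordinates that are never discovered. Suppose that $EU_l\ge1/2$ for $n\le l\le T$ and that $q^{2(T-n+1)}\le1/2$. If the protocol is $\varepsilon$-accurate on $J$, then

$$n\ge\tfrac14\sqrt{k/\mu}\,\log(1/\varepsilon).\tag{4.2}$$

**Proof:** By strong convexity,

$$E[J(x)-J^*]\ge\frac{\mu\alpha^2}{4}\sum_{l=n}^Tq^{2l}\ge\frac{\mu\alpha^2q^{2n}}{16(1-q)}.$$

Hence $q^{2n}\le16\varepsilon\le\sqrt\varepsilon$. The result follows because $\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/k}$. $\blacksquare$

In each application, $n$ is determined by the message budget, and $T$ is then taken large enough.

Let $A_l$ be linear maps of norm at most one, and $e^l$ unit vectors, with $A_le^l=e^{l+1}$. Then also $A_l^{\mathsf T}e^{l+1}=e^l$. Consider the quadratic cost

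$$J=\frac k2\sum_{l<T}\Big(|x^l|^2-2\langle A_lx^l,x^{l+1}\rangle+|x^{l+1}|^2\Big)+\frac{k(1-q)}2|x^T|^2+\frac\mu2|x|^2-\frac{\mu\langle e^0,x^0\rangle}{1-q}.\tag{4.3}$$

Each bracket is a nonnegative quadratic form, so $J$ is $\mu$-strongly convex. By (4.1), its gradient vanishes at $x^l=q^le^l$, and $J(0)-J^*=\mu/(2(1-q))$. Lemma 4.1 therefore applies with $\alpha=1$.

### A. Broadcasts

**Theorem 4.2:** Let a protocol be $\varepsilon$-accurate on all $\mu$-strongly convex quadratics satisfying (2.1).

(a) If the protocol uses broadcasts, and $j$ broadcasts at most $B$ times in expectation on each such cost, then
$$B+1\ge\tfrac1{24}\sqrt{\kappa_j/\mu}\,\log(1/\varepsilon),$$
however often the others broadcast.

(b) If the protocol is synchronous and uses at most $B$ rounds in expectation on each such cost, then
$$B+1\ge\tfrac1{24}\sqrt{\rho/\mu}\,\log(1/\varepsilon).$$

**Proof:** (a) We may assume $\kappa_j>0$. Give each even level one coordinate, owned by $j$. Give each odd level one coordinate for every $i\ne j$. Let $h=(K_{ij}/\kappa_j)_{i\neq j}$, which is a unit vector. Take $e^l=1$ and $A_l=h$ for even $l$, and $e^l=h$ and $A_l=h^{\mathsf T}$ for odd $l$.

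With $k=\kappa_j/2$, the Hessian block of (4.3) between $i$ and $j$ has norm at most $2kh_i=K_{ij}$. No other pairs are coupled.

A coordinate interacts only with the adjacent levels. By induction, after $b$ broadcasts by $j$:

- $j$ has reported no level above $2b-2$;
- the others have discovered no level above $2b-1$;
- $j$ has discovered no level above $2b$.

By Markov's inequality, $b\le2B$ with probability at least $1/2$. Apply Lemma 4.1 with $n=\lfloor4B\rfloor+1$.

(b) We may assume $\rho>0$. Give each level one coordinate per decision maker. Let $A_l=(K_{ij})/\rho$, let $e^l$ be a fixed unit Perron vector, and take $k=\rho/2$. Then (2.1) holds. Since the diagonal of $(K_{ij})$ is zero, no level above $b$ is discovered after $b$ rounds. Apply Lemma 4.1 with $n=\lfloor2B\rfloor+1$. $\blacksquare$

The next result shows that the pairwise assumption cannot be removed from Corollary 3.2(b). Flat regions in hard functions were used by Woodworth and Srebro [2016]. Ours make each level inaccessible until about half of the organization has reported the preceding one.

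**Theorem 4.3:** Let $K_{ij}=K>0$ for all $i\ne j$. Suppose that a broadcast protocol is $\varepsilon$-accurate on all $\mu$-strongly convex costs satisfying (2.1), and uses at most $MB$ broadcasts in total, in expectation, on each. Then

$$B+1\ge\tfrac1{400}\sqrt{MK/\mu}\,\log(1/\varepsilon).$$

**Proof:** Each level has one coordinate $x_i^l$ per decision maker, and $s_l$ denotes their mean. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t\}\}$. Note that $\psi(t)\ge t-\frac12$. Put $k=MK/250$, $\eta_l=(1-q)q^l$, and

$$\Omega_l=\frac1M\sum_i\psi\!\left(\frac{|x_i^l-s_l|}{\eta_l}\right),\qquad \zeta_l=\frac{s_l-s_{l+1}}{\eta_l}-2\Omega_l-\frac12,\qquad \Psi_l=2\Omega_l+\psi(\zeta_l).$$

The cost is

$$J=2kM\sum_{l<T}\eta_l^2\Psi_l+\frac{k(1-q)}2|x^T|^2+\frac\mu2|x|^2-\frac{\mu Ms_0}{1-q}.$$

*Convexity and minimizer.* The function $\Omega_l$ is convex. As a function of $(s_l-s_{l+1},\Omega_l)$, $\Psi_l$ is convex, and it is nondecreasing in $\Omega_l$ because $\psi'\le1$. Hence $J$ is $\mu$-strongly convex.

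At $x_i^l=q^l$ we have $\Omega_l=0$, $\nabla\Omega_l=0$ and $\psi'(\zeta_l)=1/2$. The $l$-th term therefore contributes $k\eta_l$ to each partial derivative at level $l$, and $-k\eta_l$ at level $l+1$. By (4.1), this point is the minimizer. Also $J(0)-J^*\le-\langle\nabla J(0),x^*\rangle=M\mu/(1-q)$. So Lemma 4.1 applies with $\alpha=\sqrt M$.

*Coupling.* Fix $l$, drop it from the subscripts, and use the variables $\xi=x^l/\eta_l$ and $\xi'=x^{l+1}/\eta_l$. Then

$$\frac{\partial\Psi}{\partial\xi_i}=2(1-\psi'(\zeta))\frac{\partial\Omega}{\partial\xi_i}+\frac{\psi'(\zeta)}M,\qquad \frac{\partial\Psi}{\partial\xi_i'}=-\frac{\psi'(\zeta)}M.$$

Here $\partial\Omega/\partial\xi_i=(\chi_i-\bar\chi)/M$, where $\chi_i$ is $\xi_i-\bar\xi$ clipped to $[-1,1]$ and bars denote means. Thus $|\partial\Omega/\partial\xi_i|\le2/M$, and $\nabla\Psi$ is Lipschitz.

Change $\xi_j$ or $\xi_j'$ by $t$, where $j\ne i$. Then $\partial\Omega/\partial\xi_i$ changes by at most $3|t|/M^2$, and $\zeta$ changes by at most $5|t|/M$. Each displayed derivative therefore changes by at most $31|t|/M^2$.

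Consequently, the $l$-th term of $J$ couples the two coordinates of $i$ to the two of $j$ with constant at most $124k/M$. Terms with $l$ of the same parity involve disjoint coordinates. So (2.1) holds with the constant $248k/M\le K$.

*Discovery.* Suppose that $x$ vanishes above level $l$. Then $\nabla J(x)$ vanishes above level $l+1$. If also at least half of the entries of $x^l$ are zero, then $2\Omega_l\ge|s_l|/\eta_l-\frac12$. In that case $\zeta_l\le0$, and the gradient vanishes at level $l+1$ too.

Hence at least $\lfloor M/2\rfloor\ge M/3$ broadcasts occur between the first discovery at level $l$ and the first at level $l+1$. With probability at least $1/2$ there are at most $2MB$ broadcasts. Apply Lemma 4.1 with $n=\lfloor6B\rfloor+1$. $\blacksquare$

Corollary 3.2 and Theorems 4.2 and 4.3 establish the table of Section 1.

### B. Point-to-Point Messages

The chain of Theorem 4.2(a) can be traversed through any one of its links, so it says little about the budget of each link. To force the use of most links, we give a separate coordinate to every walk in the coupling graph.

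**Theorem 4.4:** Let a protocol be $\varepsilon$-accurate on all $\mu$-strongly convex quadratics satisfying (2.1). Suppose that, on each such cost, link $\{i,j\}$ carries at most $N_{ij}\log(1/\varepsilon)$ messages in expectation, where $N_{ij}\ge1$. Then, for every set $S$ of decision makers,

$$\frac1{|S|}\sum_{\text{links }\{i,j\}\subset S}\frac{K_{ij}^2}{(\theta N_{ij})^4}\le\mu^2.\tag{4.4}$$

Here $\theta=C\Lambda^{1/4}\log^3(2M)$, $\Lambda=1+\log_2(N_{\max}/N_{\min})$, and $C$ is a universal constant.

We use one published result. In a weighted graph, the volume of a vertex set is the sum of its weighted degrees. The graph has *conductance at least $\phi$* if every set $U$ with at most half of the volume has boundary weight at least $\phi\operatorname{vol}U$. Cheeger's inequality [Sinclair and Jerrum, 1989] states that the second largest eigenvalue of the random walk is then at most $1-\phi^2/2$.

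Steps 1 and 2 below adapt standard arguments of Kannan, Vempala and Vetta [2004] and of Ajtai, Komlós and Szemerédi [1987].

**Proof:** We may assume that $S$ contains a link. Divide its links into at most $\Lambda$ classes, each of the form $N/2\le N_{ij}<N$. Keep the class that contributes most to (4.4). Give its links the weights $K_{ij}^2$, and write their total weight as $W=\delta^2|S|$. Then

$$\frac1{|S|}\sum_{\text{links in }S}\frac{K_{ij}^2}{N_{ij}^4}\le\frac{16\Lambda\delta^2}{N^4}.\tag{4.5}$$

*Step 1: a well-connected subgraph.* Put $\phi=1/(4\log_2(4M))$. Repeatedly delete any vertex of weighted degree below $\delta^2/2$. When there is none, look for a component with a set $U$ that violates the conductance bound $\phi$, and delete the boundary of $U$. Continue until neither operation applies.

Vertex deletions remove weight less than $W/2$. When the boundary of $U$ is deleted, charge each vertex of $U$ with $\phi$ times its degree. At that moment its component has volume between $\delta^2$ and $2\delta^2M$, and this volume is then at least halved. So each vertex is charged at most $\log_2(4M)$ times. The cuts therefore remove weight at most $2W\phi\log_2(4M)=W/2$.

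Some link survives. Its component $\Gamma$ has conductance at least $\phi$ and weighted degrees $d_i\ge\delta^2/2$. Let $P_{ij}=K_{ij}^2/d_i$ be the random walk on $\Gamma$. For a set $F$ of links of $\Gamma$, let $\pi(F)$ be its fraction of the total weight.

*Step 2: the walk leaves small sets of links.* Let $P_F$ be $P$ with all transitions outside $F$ set to zero. We claim that, in $L^2$ of the stationary distribution,

$$\pi(F)\le\tfrac14\quad\Longrightarrow\quad\|P_F\|\le1-\phi^2/18.\tag{4.6}$$

The operator $P_F$ is self-adjoint and has nonnegative entries. Hence $\|P_F\|=E[f(X)f(Y)1_F]$ for some $f\ge0$ with $Ef^2=1$, where $(X,Y)$ is a stationary step.

If $\operatorname{Var}f\ge1/9$, we drop the indicator and apply Cheeger's inequality. Otherwise,

$$\|P_F\|\le E[f(X)^21_F]\le\left(\sqrt{\pi(F)}+\sqrt{\operatorname{Var}f}\right)^2\le\tfrac{25}{36}.$$

This proves (4.6).

*Step 3: the cost.* Level $l$ has one coordinate for every walk $(i_0,\dots,i_l)$ in $\Gamma$, owned by $i_l$. The corresponding entry of $e^l$ is the square root of the stationary probability of that walk. Define the isometries

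$$(A_lx^l)(i_0,\dots,i_{l+1})=\sqrt{P_{i_li_{l+1}}}\;x^l(i_0,\dots,i_l),$$

and use (4.3) with $k=\delta/3$.

The Hessian block between $i$ and $j$ is the sum of two scaled partial isometries. One appends a vertex to a walk, and the other removes its last vertex. The norm of this block is at most

$$k\left(\sqrt{P_{ij}}+\sqrt{P_{ji}}\right)\le2\sqrt2\,kK_{ij}/\delta\le K_{ij}.$$

Call a walk *served* once messages $i_0\to i_1,\dots,i_{l-1}\to i_l$ have been sent in this order. Walks of length zero are served from the start.

Only served walks can be discovered. Indeed, discovering a walk of positive length requires that its owner has been told of its immediate prefix or of a one-step extension. By induction, that walk was served before it was reported. In either case the walk itself is served.

*Step 4: few long walks are served.* Give each message on a link $e$ of $\Gamma$ the weight $\pi(\{e\})$. The expected total weight is at most $N\log(1/\varepsilon)$. So, with probability at least $2/3$, it is at most $3N\log(1/\varepsilon)$. Fix a history for which this holds.

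Divide its messages on $\Gamma$, in order of time, into epochs. An epoch consists of a maximal run of weight at most $1/4$, possibly empty, followed by one closing message if any remains. Every complete epoch has weight above $1/4$. The number of epochs is therefore at most

$$R=\lceil12N\log(1/\varepsilon)\rceil+1\le14N\log(1/\varepsilon).$$

Let $L=\lceil100\phi^{-3}\rceil$ and $n=LR$. For a served walk of length $n$, label each step by the run or closing message that serves it. The labels are nondecreasing, so there are at most $\binom{n+2R}{2R}\le(3L)^{2R}$ label sequences.

In each sequence, at least $n-R$ steps are confined to prescribed sets $F$ with $\pi(F)\le1/4$. The probability that a stationary walk obeys the sequence has the form $\langle1,P_{F_1}\cdots P_{F_n}1\rangle$. By (4.6), the total probability of the served walks of length $n$ is at most

$$\left(9L^2e^{-(L-1)\phi^2/18}\right)^R\le\tfrac14,$$

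where we used $\phi\le1/12$. The same bound holds for longer walks, since prefixes of served walks are served. Hence $EU_l\ge\frac23\cdot\frac34=\frac12$ for $l\ge n$.

Lemma 4.1 now gives $\sqrt{\delta/\mu}\le97LN$. Substituting into (4.5) proves (4.4) with $194L\Lambda^{1/4}$ in place of $\theta$. This is at most $C\Lambda^{1/4}\log^3(2M)$. $\blacksquare$

## 5. Designing the Information Flows

Suppose that an organization must give each link a message budget that suffices for every pairwise cost with the given bounds, and wishes to minimize the sum of the budgets. Minimizing $\sum_i\nu_{ij}$ subject to (1.2) gives

$$\nu_{ij}=\mu^{-1/2}\,K_{ij}^{2/5}\,\sigma_j^{1/4},\qquad\text{where }\sigma_j=\sum_iK_{ij}^{2/5}.\tag{5.1}$$

Under this rule, each decision maker divides its messages in proportion to the *two-fifths power* of the coupling. Let $\bar\sigma$ and $\sigma_{\max}$ be the mean and the maximum of the $\sigma_j$. We call the organization *balanced* if $\sigma_{\max}=O(\bar\sigma)$.

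**Corollary 5.1:** Suppose that there is at least one link and that $K_{ij}\ge\mu$ on every link. Put $Q=\mu^{-1/2}\sum_j\sigma_j^{5/4}$. With the rates (5.1), the algorithm is $\varepsilon$-accurate on pairwise costs after $4Q\log(2/\varepsilon)$ messages in expectation. Conversely, any budgets as in Theorem 4.4 satisfy

$$\sum_{\text{links}}N_{ij}\ge\frac{c\,(\bar\sigma/\sigma_{\max})^{1/4}}{\log^3(2M)\,\log^{1/4}(2Q)}\;Q\tag{5.2}$$

for a universal constant $c>0$.

**Proof:** The rates (5.1) satisfy (1.2), and $\nu_{ij}\ge\sqrt{K_{ij}/\mu}\ge1$. Their sum is $Q$. This proves the first claim.

For the second, we may assume $\sum N_{ij}\le Q$, so that $\Lambda\le\log_2(2Q)$. Hölder's inequality and (4.4), applied to the whole organization, give

$$\frac{M\bar\sigma}2=\sum_{\text{links}}K_{ij}^{2/5}\le(\theta^4\mu^2M)^{1/5}\Big(\sum_{\text{links}}N_{ij}\Big)^{4/5}.$$

Combine this with $Q\le\mu^{-1/2}M\bar\sigma\,\sigma_{\max}^{1/4}$. $\blacksquare$

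We close with some remarks on the scope of these results.

1. Rule (5.1) is local. Once $\mu$ is known, no supervisor is needed to set the rates.

2. The lower bounds allow event-driven timing. When $\kappa_j\ge\mu$, such timing cannot improve the order of the worst-case number of broadcasts by $j$. It may still help on particular costs.

3. The point-to-point problem is not completely settled. Condition (1.2) bounds a maximum over decision makers, whereas (4.4) bounds averages over groups. These can differ greatly when a few hubs hold most of the links, and we do not determine the optimal link budgets in that case. The broadcast result has no such restriction.

4. The gain over synchronous operation requires delays that are short relative to the intervals between messages. If every message takes one unit of time, the cost used for Theorem 4.2(b) has no level above $t$ discovered by time $t$. The elapsed time is then governed by $\rho$, however the messages are staggered.

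## 6. Conclusions

For strongly convex pairwise costs, with instantaneous messages and unlimited local computation, the proposal of Tsitsiklis and Athans takes a precise form. A decision maker with $\kappa_j\ge\mu$ must broadcast on the order of $\sqrt{\kappa_j/\mu}$ times per digit of accuracy in any zero-respecting protocol. One asynchronous algorithm meets all of these bounds at once, regardless of how strongly the others are coupled among themselves.

The same algorithm accepts a separate frequency for each link. In balanced organizations whose links have coupling at least $\mu$, the two-fifths rule is optimal up to logarithmic factors among zero-respecting protocols without relaying. The optimal link frequencies for unbalanced organizations remain open.
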